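# Reverse water-filling limits of simulated mixed logit estimators with many random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of maximum simulated likelihood describes the estimator when there are enough draws. We determine what it estimates when there are not. We study panel mixed logit models with $K$ normal coefficients, $T$ choices per individual and $R$ draws per individual. We let $K\to\infty$ with $\ln R=O(K)$ and $\ln R=o(T)$, for a large enough population and a search region bounded on the scale of the taste variation. In normalised Frobenius norm, the estimated covariance then follows the reverse water-filling rule of rate-distortion theory: a common level, determined by $\ln R$, is subtracted from the eigenvalues, and those below it are set to zero. We prove this in two regimes. With weak taste variation, long panels and sub-Gaussian attributes of well-conditioned information, the rule acts on signal-to-noise ratios, and the estimator is consistent exactly when $\ln R$ asymptotically reaches an explicit information measure. With taste variation of order one and independent sub-Gaussian attributes, all coefficients are also attenuated by an explicit factor. The limits are the same for pseudo-random, Latin hypercube and scrambled Halton draws, generated independently for each individual.

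**Keywords:** Mixed logit models; Simulation bias; Panel data; Randomised quasi-Monte Carlo; Rate-distortion theory

## 1 Introduction

The choice probabilities of a mixed logit model are integrals over individual tastes, and in most applications each is replaced by an average over $R$ draws. For a fixed regular model, the resulting estimator is consistent when $R$ and the population size $I$ tend to infinity. It is equivalent to the true maximum likelihood estimator when $\sqrt I/R\to0$ (Gouriéroux and Monfort [9], Lee [10]; see Chérief-Abdellatif et al. [3] for a recent account).

Bastin, Cirillo and Toint [1] turned the underlying error expansion into an algorithm, in which estimates of simulation bias and variance tell a trust-region method how many draws to use. Three of their remarks motivate this paper. They value pseudo-random draws for being insensitive to dimension. They report that small standard deviations are hard to recover. They close by asking for a better account of the error in the estimated parameters themselves.

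That error matters in practice (Czajkowski and Budziński [5]), and Munger et al. [13] observe that quasi-Monte Carlo methods deteriorate quickly when dimension and panel length grow together. Existing theory explains why the *integrals* then become hard. Stringer and Bilodeau [16] show that a fixed quadrature rule fails in long panels. Chatterjee and Diaconis [2] show that importance sampling needs a sample exponential in a Kullback–Leibler divergence. Daudel et al. [6] and Daudel and Roueff [7] analyse the collapse of importance-weighted objectives and their gradients in high dimension. To our knowledge, none of this work identifies the limit of the mixed logit *estimator* once the approximation has broken down.

We identify this limit when the number $K$ of normal coefficients tends to infinity. Throughout, $\ln R=O(K)$, $\ln R=o(T)$, the attributes are sub-Gaussian, $I$ is at least polynomially large in $K$, and the search region is bounded on the scale of the taste variation. Errors are measured in norms that average over the $K$ directions.

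The answer is simplest for independent standardised attributes and taste variation of order one. If the true tastes are $N(\mu^*,\Sigma^*)$ and $\Sigma^*$ has eigenvalues $\sigma_k^2$, then

$$\hat\mu\approx\kappa\mu^*,\qquad \hat\Sigma\approx\kappa^2(\Sigma^*-D)_+,\qquad\text{where}\quad \frac12\sum_{k}\ln_+\frac{\sigma_k^2}{D}=\ln R ,$$

and $\kappa<1$ is explicit (Theorem 2). The simulated likelihood thus behaves like an optimal compression of each individual's tastes into $\ln R$ nats, and it discards the directions of small variance. If $\ln R=o(\min\{K,T\})$, the fit collapses to a multinomial logit, even when $R$ exceeds every power of $I$.

For weak taste variation in long panels, we prove a similar rule for general attribute distributions with well-conditioned information (Theorem 1). It gives a necessary and sufficient number of draws for consistency. When $R$ is exponential in $K$, the subtracted level can also be recovered from the fit itself. Both theorems cover every sampling scheme that has normal marginals, is independent across individuals, and inflates the Monte Carlo variance by at most a factor $e^{o(K)}$.

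Several ingredients come from elsewhere. Reverse water-filling and the random-coding argument are classical (Cover and Thomas [4], Chapter 10), and mismatched random codes are studied by Dembo and Kontoyiannis [8]. The view of codebook selection as a likelihood problem appears in Zamir and Rose [19] and in Madiman, Harrison and Kontoyiannis [12]. The matrix problem in Section 3 is that of probabilistic principal component analysis (Tipping and Bishop [17]), which Lucas et al. [11] use to explain collapse in linear autoencoders. Our contribution is to prove that the standard mixed logit estimator obeys this law, and to draw the consequences.

Section 2 states the model and the assumptions. Section 3 studies how well the draws approximate a random vector, and Section 4 deduces the two limit theorems. Section 5 returns to the error estimators of [1], and Section 6 lists what remains open.

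## 2 The panel mixed logit model

### 2.1 The problem and its approximation

Individual $i$ makes $T$ choices among a fixed number $J\ge2$ of alternatives. The $J\times K$ attribute matrices $X_{it}$ are i.i.d. The tastes $b_i\sim N(\mu^*,\Sigma^*)$ are i.i.d. and independent of the attributes. Let

$$\varphi(u)=\ln\sum_{j=1}^Je^{u_j},\qquad p=\nabla\varphi .$$

Given tastes and attributes, the choices $y_{it}$ are independent, with probability vectors $p(X_{it}b_i)$. The conditional likelihood $L_i$ is therefore given by

$$\ln L_i(\beta)=\sum_{t=1}^T\big[(X_{it}\beta)_{y_{it}}-\varphi(X_{it}\beta)\big].$$

The parameter is $\theta=(\mu,G)$, where $G$ is a $K\times K$ matrix and $\Sigma=GG'$. With $\omega\sim N(0,\mathrm{Id})$, the true and simulated log-likelihoods are

$$LL(\theta)=\frac1I\sum_{i}\ln E_\omega L_i(\mu+G\omega),\qquad SLL^R(\theta)=\frac1I\sum_{i}\ln\Big(\frac1R\sum_{r=1}^RL_i(\mu+G\omega_{ir})\Big).$$

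We denote by $\hat\theta=(\hat\mu,\hat G)$ a maximiser of $SLL^R$ over a set $\Theta$, and put $\hat\Sigma=\hat G\hat G'$. The index $i$ is dropped when we consider one individual.

### 2.2 Notation and assumptions

We consider a sequence of problems indexed by $K\to\infty$. For vectors $u,v$ and square matrices $A$ we write

$$\langle u,v\rangle=\frac{u'v}{K},\qquad |u|^2=\langle u,u\rangle,\qquad |A|^2=\frac{\operatorname{tr}(A'A)}{K}.$$

The symbol $\|\cdot\|$ is the Euclidean or operator norm. A scalar added to a matrix is a multiple of the identity, $A_+$ is the positive part of a symmetric matrix, and $\ln_+=\max\{\ln,0\}$. A number $B\ge1$ is fixed. The positive constants $c,C$ depend only on $B$ and $J$, and may change from line to line.

**A.0** The blocks $(\omega_{i1},\dots,\omega_{iR})$ are i.i.d. across individuals and independent of the data, and each $\omega_{ir}$ is $N(0,\mathrm{Id})$. There is a $\Gamma\ge1$ with $\ln\Gamma=o(K)$ such that, for every square-integrable $g$,

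$$\operatorname{Var}\Big(\frac1R\sum_rg(\omega_{ir})\Big)\le\frac\Gamma R\operatorname{Var}g(\omega_{i1}).$$

Independent draws have $\Gamma=1$. Latin hypercube samples have $\Gamma\le R/(R-1)$ (Owen [14]), and Halton points with nested uniform scrambling have $\Gamma=O(\ln K)$ (Owen and Pan [15]). One may always take $\Gamma=R$, so *the variance condition is automatic when* $\ln R=o(K)$.

**A.1** For some scale $\tau\in(0,1]$, we have $|\mu^*|\le B$, $\|\Sigma^*\|\le B\tau^2$ and $\operatorname{tr}\Sigma^*\ge K\tau^2/B$. The set $\Theta$ is compact, and $|\mu-\mu^*|\le B\tau$ and $\|G\|\le B\tau$ on $\Theta$. It contains a point $\theta^\circ$ whose mean and covariance are the limits $\mu^\circ,\Sigma^\circ$ named in the theorem at hand.

The last requirement holds if $G$ ranges over all matrices, or all lower triangular matrices, within these bounds. It also holds for the diagonal specification when $\Sigma^\circ$ is diagonal. Some of the true coefficients may be non-random.

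**A.2** Each row $x'$ of $X_{it}$ satisfies $E\exp\big((x'v)^2/B^2\big)\le2$ whenever $|v|=1$.

Attributes are thus of order $K^{-1/2}$, and utilities are of order one.

**A.3** We have $R\ge2$, $\ln R\le BK$, $\ln R=o(T)$ and $K^2(1+K/T)=o(I)$.

We use without further comment the following standard facts (Vershynin [18]). The maximal deviation from their means of $R$ averages of $T$ i.i.d. sub-exponential variables has expectation $O(\sqrt{\ln R/T})$ times their sub-exponential norm, when $\ln R\le T$. Next, let

$$\Omega=1+\max_r|\omega_r|,\qquad W=\sup_{|v|=1}\frac1T\sum_t\|X_tv\|^2 .$$

By a union bound, $\Omega$ has bounded moments and $P(\Omega\le C)\to1$. By a net argument and Bernstein's inequality, $W/(1+K/T)$ has bounded moments.

## 3 Approximating a random vector by the draws

Both regimes reduce to the problem of this section. Let $V$ be positive semidefinite with eigenvalues $v_k$, with $\|V\|\le C$ and $\operatorname{tr}V\ge cK$. Let $\nu\in[0,1]$ and

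$$M(D)=\frac12\sum_k\ln_+\frac{v_k}{D}.$$

The *water level* is the smallest positive $D\ge\nu$ such that $M(D)\le\ln R$. From now on $D$ denotes this level, and we set

$$V^\circ=(V-D)_+,\qquad \bar D=\frac1K\sum_k\min\{v_k,D\},\qquad d^*=\bar D-\frac{2\nu}K\big(\ln R-M(D)\big).$$

Either $D=\nu$ or $M(D)=\ln R$. A fixed fraction of the $v_k$ exceed a positive constant, and $\ln R\le BK$. Together with $v-D\le v\ln(v/D)$, this gives

$$c\le\bar D\le D\le C,\qquad \operatorname{tr}V^\circ\le2\|V\|M(D). \tag{1}$$

Let $z$ be a random vector independent of the draws, and let $m^*$ be deterministic with $|m^*|\le C$. We assume that

$$\langle z-m^*,A(z-m^*)\rangle-\frac{\operatorname{tr}(AV)}K\to0,\qquad\langle u,z-m^*\rangle\to0\quad\text{in probability}, \tag{2}$$

for all deterministic sequences of symmetric $A$ and of $u$ with $\|A\|$ and $|u|$ bounded. This holds if $z\sim N(m^*,V)$. Define

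$$d(m,G)=-\frac{2\nu}K\ln\sum_r\exp\Big(-\frac{K|z-m-G\omega_r|^2}{2\nu}\Big),$$

which is read as $\min_r|z-m-G\omega_r|^2$ when $\nu=0$.

**Proposition 1**

*Suppose that A.0 and (2) hold and that $\ln R\le BK$. Let $\delta\in(0,1)$.*

*(i) For deterministic $(m,G)$ with $|m|,\|G\|\le C$, with probability tending to one,*

$$d(m,G)\ge d^*+c\big(|m-m^*|^2+|GG'-V^\circ|^2\big)-\delta .$$

*If $z\sim N(m^*,V)$, the failure probability is at most $Ce^{-c_\delta K}$, uniformly in $(m,G)$.*

*(ii) If $G^\circ G^{\circ\prime}=V^\circ$, then $d(m^*,G^\circ)\le d^*+\delta$ with probability tending to one. If $z\sim N(m^*,V)$ and $\nu=0$, this remains true when the minimum is restricted to the points $m^*+G^\circ\omega_r$ lying in a prescribed set whose $N(m^*,V^\circ)$-probability tends to one.*

**Proof.** It suffices to prove both parts with $C\delta$ in place of $\delta$.

(i) The expression defining $d$ is non-increasing in $\nu$, so we obtain a lower bound by replacing $\nu$ by $D$. Put $S=GG'+D$. A Gaussian integral gives

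$$E\Big[\sum_re^{-K|z-m-G\omega_r|^2/2D}\,\Big|\,z\Big]=R\,\det(S/D)^{-1/2}\,e^{-K\langle z-m,S^{-1}(z-m)\rangle/2}.$$

By Markov's inequality, outside an event of probability $e^{-\delta K}$,

$$\frac{d(m,G)}D\ge\frac{\ln\det(S/D)-2\ln R}K+\langle z-m,S^{-1}(z-m)\rangle-2\delta. \tag{3}$$

We have $c\preceq S\preceq C$. By (2), the quadratic form is therefore at least $K^{-1}\operatorname{tr}(S^{-1}V)+c|m-m^*|^2-\delta$ with probability tending to one. For normal $z$, the Hanson–Wright inequality [18] and the Gaussian tail bound make the failure probability exponentially small.

Let $S^\circ=V^\circ+D$, so that $\ln\det(S^\circ/D)=2M(D)$. The matrix $S^\circ-V$ is positive semidefinite with trace $K(D-\bar D)$, and $S^{-1}\preceq1/D$. Hence

$$\operatorname{tr}(S^{-1}V)\ge\operatorname{tr}(S^{-1}S^\circ)-K+K\bar D/D .$$

The eigenvalues $e_k$ of $S^{-1}S^\circ$ lie in $[c,C]$, and we deduce that

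$$\ln\det(S/D)+\operatorname{tr}(S^{-1}V)-2M(D)-\frac{K\bar D}D\ \ge\ \sum_k(e_k-1-\ln e_k)\ \ge\ cK|S-S^\circ|^2 .$$

Insert this in (3). Since $S-S^\circ=GG'-V^\circ$ and $D(\ln R-M(D))=\nu(\ln R-M(D))$, part (i) follows.

(ii) Assumption A.0 is invariant under orthogonal transformations of the draws. We may thus take $V$ diagonal and $G^\circ=(V^\circ)^{1/2}$. Write $M=M(D)$ and

$$\rho_k^2=(1-\delta)(1-D/v_k)_+\quad\text{if }M\ge\delta K,\qquad \rho_k=0\quad\text{if }M<\delta K .$$

Let $\gamma$ be the standard normal law. Let $Q_z$ be the law of a vector $\omega$ with independent coordinates

$$\omega_k\sim N\big(\rho_k(z_k-m_k^*)/\sqrt{v_k},\ 1-\rho_k^2\big),$$

where the mean is zero if $\rho_k=0$.

When $\omega$ is drawn from $Q_z$, both $|z-m^*-G^\circ\omega|^2$ and $K^{-1}\ln(dQ_z/d\gamma)(\omega)$ are quadratic in $z-m^*$ and an independent standard normal vector, with bounded coefficient matrices. By (2) they concentrate. The first concentrates at

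$$\bar D+2\big(1-\sqrt{1-\delta}\big)\frac{\operatorname{tr}V^\circ}K\quad\text{if }M\ge\delta K,\qquad \bar D+\frac{2\operatorname{tr}V^\circ}K\quad\text{otherwise},$$

and both values are at most $\bar D+C\delta$ by (1). The second concentrates at $-\frac1{2K}\sum_k\ln(1-\rho_k^2)$, which by convexity is at most $(1-\delta)M/K$. Hence the set

$$A_z=\Big\{\omega:\ |z-m^*-G^\circ\omega|^2\le\bar D+C\delta,\quad \ln\frac{dQ_z}{d\gamma}(\omega)\le(1-\delta)M+\frac{\delta^2K}2\Big\}$$

satisfies $Q_z(A_z)\to1$ in probability. If $z\sim N(m^*,V)$, the marginal law of $\omega$ is $\gamma$, so the prescribed restriction can be added to the definition of $A_z$.

Let $n$ be the number of draws in $A_z$. If $M<\delta K$, then $Q_z=\gamma$, and Markov's inequality gives $n\ge R/2$ with probability tending to one. If $M\ge\delta K$ and $Q_z(A_z)\ge1/2$, then $\gamma(A_z)\ge\frac12e^{-M+\delta^2K/2}$. In that case A.0, Chebyshev's inequality and $R\ge e^M$ give

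$$P\big(n<R\gamma(A_z)/2\mid z\big)\le\frac{4\Gamma}{R\gamma(A_z)}\le8\Gamma e^{-\delta^2K/2}\to0 .$$

In both cases $n\ge Re^{-M}/4$ with probability tending to one. Keeping only these draws in the definition of $d$ yields $d(m^*,G^\circ)\le d^*+C\delta+o(1)$. □

## 4 Convergence of the estimators

### 4.1 Reduction to the expected criterion

We measure the distance to the limit by

$$\operatorname{dist}(\theta)=\frac{|\mu-\mu^\circ|}{\tau}+\frac{|GG'-\Sigma^\circ|}{\tau^2}.$$

**Lemma 1**

*Suppose that A.1 and A.3 hold. Let $f_1,\dots,f_I$ be i.i.d. random functions whose average is a positive multiple of $SLL^R$ plus a term free of $\theta$. Assume that*

$$|f_i(\theta_1)-f_i(\theta_2)|\le Y_i\,\frac{|\mu_1-\mu_2|+\|G_1-G_2\|}\tau,\qquad EY_i^2\le C(1+K/T).$$

*Assume also that $\limsup\,[Ef_1(\theta_K)-Ef_1(\theta^\circ)]<0$ along every subsequence and for all deterministic $\theta_K\in\Theta$ with $\operatorname{dist}(\theta_K)$ bounded away from zero. Then $\operatorname{dist}(\hat\theta)\to0$ in probability.*

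**Proof.** In the norm above, $\Theta$ lies in a ball of bounded radius and of dimension at most $2K^2$. Its $\epsilon$-covering number is at most $(1+C/\epsilon)^{2K^2}$. Symmetrisation and Dudley's inequality [18] show that the average of $f_i(\theta)-f_i(\theta^\circ)$ deviates from its mean, uniformly on $\Theta$, by at most $CK(EY_1^2/I)^{1/2}$ in expectation. This tends to zero by A.3. The average is non-negative at $\hat\theta$, and the conclusion follows. □

### 4.2 Weak taste variation

We first consider small standard deviations. Let

$$\mathcal F=T\,E\big[X'\nabla^2\varphi(X\mu^*)X\big]$$

be the multinomial logit information carried by one individual's choices. The eigenvalues $\lambda_k$ of $\Lambda=\mathcal F^{1/2}\Sigma^*\mathcal F^{1/2}$ are signal-to-noise ratios. The quantity

$$M^*=\tfrac12\ln\det(\mathrm{Id}+\Lambda)$$

is the mutual information between tastes and choices in the normal approximation of the model.

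**A.4** We have $\tau\to0$, $T\tau^2\ge K$ and $K\mathcal F/T\succeq1/B$.

**Theorem 1 (Weak taste variation)**

*Let $w$ be the smallest non-negative number such that*

$$\frac12\sum_k\ln_+\frac{1+\lambda_k}{1+w}\le\ln R,$$

*and put*

$$\mu^\circ=\mu^*,\qquad\Sigma^\circ=\mathcal F^{-1/2}(\Lambda-w)_+\mathcal F^{-1/2}.$$

*Under A.0–A.4, $|\hat\mu-\mu^*|=o_P(\tau)$ and $|\hat\Sigma-\Sigma^\circ|=o_P(\tau^2)$. Moreover,*

$$|\hat\Sigma-\Sigma^*|=o_P(\tau^2)\quad\text{if and only if}\quad\liminf_{K\to\infty}\frac{\ln R}{M^*}\ge1 .$$

**Proof.** Let $H(\beta)=K\,E[X'\nabla^2\varphi(X\beta)X]$. By A.2 and the boundedness of the derivatives of $\varphi$,

$$\|H(\beta)\|\le C,\qquad\|H(\beta)-H(\beta')\|\le C|\beta-\beta'| .$$

After a linear change of the coefficients, which only enlarges $B$, we may assume that $H(\mu^*)=\mathrm{Id}$. Put

$$\nu=\frac K{T\tau^2}\le1,\qquad \tilde b=\frac{b-\mu^*}\tau,\qquad m=\frac{\mu-\mu^*}\tau,\qquad\tilde G=\frac G\tau .$$

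*Step 1: expansion of the likelihood.* For every $h$,

$$\frac1{T\tau^2}\ln\frac{L(b+\tau h)}{L(b)}=\langle\zeta,h\rangle-q(h),$$

where

$$\zeta=\sqrt{\frac\nu T}\sum_t\xi_t,\qquad \xi_t=\sqrt K\,X_t'\big(\mathbf e_{y_t}-p(X_tb)\big),$$

$$q(h)=\frac1{T\tau^2}\sum_t\big[\varphi(X_tb+\tau X_th)-\varphi(X_tb)-\tau\,p(X_tb)'X_th\big].$$

Here $\mathbf e_j$ is the $j$-th unit vector. The $t$-th bracket lies between $0$ and $\tau^2\|X_th\|^2/2$. Given $b$, the variable $q(h)$ is thus an average of $T$ i.i.d. terms with sub-exponential norm at most $C|h|^2$. Its conditional mean is

$$\tfrac12\langle h,H(b)h\rangle+O(\tau|h|^3)=\tfrac12|h|^2+O\big(\tau|h|^2(|\tilde b|+|h|)\big).$$

The points $h_r=m+\tilde G\omega_r-\tilde b$ are independent of the attributes, and $|h_r|\le C\Omega+|\tilde b|$. Since $\ln R=o(T)$, we obtain, uniformly on $\Theta$,

$$E\max_r\big|q(h_r)-\tfrac12|h_r|^2\big|\to0 .$$

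Define $z=\tilde b+\zeta$ and

$$f(\theta)=\frac1{T\tau^2}\ln\frac{R^{-1}\sum_rL(\mu+G\omega_r)}{L(b)}.$$

Completing the square gives, uniformly on $\Theta$,

$$Ef(\theta)=\tfrac12E|\zeta|^2-\frac\nu K\ln R-\tfrac12E\,d(m,\tilde G)+o(1). \tag{4}$$

*Step 2: verification of (2).* Given $b$, the $\xi_t$ are i.i.d. and centred, with covariance $H(b)$ and $E\|\xi_t\|^4\le CK^2$. For $\|A\|\le C$, we separate diagonal and off-diagonal terms in $t$ and find

$$E[\langle\zeta,A\zeta\rangle\mid b]=\frac{\nu\operatorname{tr}(AH(b))}K,\qquad \operatorname{Var}(\langle\zeta,A\zeta\rangle\mid b)\le C\Big(\frac1K+\frac1T\Big).$$

Moreover $\|H(b)-\mathrm{Id}\|\le C\tau|\tilde b|$, and $\operatorname{Var}(\langle u,\zeta\rangle\mid b)\le C|u|^2/K$ for any $u$ depending only on $b$. As $\tilde b$ is normal, (2) holds with

$$m^*=0,\qquad V=\Sigma^*/\tau^2+\nu=\nu(\Lambda+1).$$

The water level of $V$ is $D=\nu(1+w)$, and $V^\circ=\Sigma^\circ/\tau^2$.

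*Step 3: convergence.* The variable $d(m,\tilde G)$ is bounded in absolute value by $C(\Omega^2+|z|^2)$, whose second moment is bounded. The inequalities of Proposition 1 therefore pass to expectations. With (4), they give

$$Ef(\theta_K)-Ef(\theta^\circ)\le-c\operatorname{dist}(\theta_K)^2+o(1)$$

for every deterministic sequence $\theta_K$ in $\Theta$.

The Lipschitz constant of $\langle\zeta,h\rangle-q(h)$ near $h$ is at most $|\zeta|+W|h|$. Lemma 1 thus applies with $Y=C\Omega\big(|\zeta|+W(\Omega+|\tilde b|)\big)$, and proves the first assertion.

*Step 4: the threshold.* We have

$$\frac{|\Sigma^*-\Sigma^\circ|^2}{\tau^4}=\frac1K\sum_k\min\{\nu\lambda_k,\nu w\}^2,\qquad (M^*-\ln R)_+=\frac12\sum_k\ln\big(1+\min\{\lambda_k,w\}\big).$$

A fixed fraction of the $\nu\lambda_k$ exceed $c$. Hence $M^*\ge cK$, and consistency is equivalent to $\nu w\to0$.

If $\nu w\to0$, then $D\ge c$ keeps $\nu$ away from zero. It follows that $w\to0$ and $(M^*-\ln R)_+=o(K)$, so that $\liminf\ln R/M^*\ge1$. Otherwise $M^*-\ln R\ge c'K$ along a subsequence, for some $c'>0$, and there $\ln R/M^*\le B/(B+c')<1$. □

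### 4.3 Strong taste variation

When tastes change utilities by amounts of order one, the likelihood is no longer nearly quadratic. The variation that the draws cannot represent then acts as additional noise in the utilities, and this changes the scale of the fitted model.

**A.5** We have $\tau=1$. The entries of $\sqrt K\,X_{it}$ are independent, with mean zero and variance one. The coordinates of $\mu^*$, and those of $\mu$ on $\Theta$, are bounded by $B$ in absolute value.

This covers normal attributes, as well as designs whose attribute levels are drawn independently. Let $Z$ be standard normal in $\mathbb R^J$, and define for $s\ge0$

$$\psi(s)=E\varphi(sZ),\qquad a(s)=E\big[1-\|p(sZ)\|^2\big]>0 .$$

The function $\psi$ is strictly convex, and Gaussian integration by parts gives $\psi'(s)=s\,a(s)$. Also $a'(s)<0$ for $s>0$. Indeed, $-a'(s)/2$ is the expected covariance of $p_j(sZ)$ and $Z_j$ when $j$ is drawn from $p(sZ)$, and these two sequences are ordered in the same way.

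Let $D$ be the water level for $V=\Sigma^*$ and $\nu=0$, so that $M(D)=\ln R$. Put

$$s_*^2=|\mu^*|^2+\frac{\operatorname{tr}\Sigma^*}K,\qquad s_R^2=s_*^2-\bar D,\qquad a_*=a(s_*).$$

The equation $\psi'(\hat s)=a_*s_R$ has a unique solution $\hat s\in[0,s_*)$. We define

$$\kappa=\frac{a(s_*)}{a(\hat s)}\in(0,1),\qquad\text{so that}\quad\hat s=\kappa s_R .$$

**Theorem 2 (Strong taste variation)**

*Put $\mu^\circ=\kappa\mu^*$ and $\Sigma^\circ=\kappa^2(\Sigma^*-D)_+$. Under A.0–A.3 and A.5,*

$$|\hat\mu-\mu^\circ|+|\hat\Sigma-\Sigma^\circ|\to0\quad\text{in probability}.$$

*In particular, $|\hat\Sigma-\Sigma^*|$ stays bounded away from zero with probability tending to one.*

**Proof.** Let $f(\theta)=T^{-1}\ln\big(R^{-1}\sum_rL(\beta_r)\big)$, where $\beta_r=\mu+G\omega_r$. The Lipschitz condition of Lemma 1 holds with $Y=\sqrt{2W}\,\Omega$. It remains to analyse $Ef$.

*Step 1: only the best draw matters.* Let $\ell(\beta)=E[T^{-1}\ln L(\beta)\mid b]$, for deterministic $\beta$. The variable $f(\theta)$ is within $\ln R/T$ of $\max_rT^{-1}\ln L(\beta_r)$. Given $b$ and the draws, $T^{-1}\ln L(\beta_r)$ is an average of $T$ i.i.d. terms with sub-Gaussian norm at most $C\Omega$. Hence, uniformly on $\Theta$,

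$$Ef(\theta)=E\max_r\ell(\beta_r)+o(1). \tag{5}$$

Since $|\ell(\beta_r)|\le C\Omega$, bounds on $\max_r\ell(\beta_r)$ that hold with probability tending to one pass to expectations.

*Step 2: the form of $\ell$.* We have

$$\ell(\beta)=E[p(Xb)'X\beta\mid b]-\psi_X(\beta),\qquad \psi_X(\beta)=E\varphi(X\beta).$$

Put $\pi(\beta)=K^{-3/2}\sum_k|\beta_k|^3$. Replace the columns of $X$ one at a time by normal columns, as in Lindeberg's argument. For any $g$ with bounded third derivatives, this gives $Eg(X\beta)=Eg(|\beta|Z)+O(\pi(\beta))$. In particular,

$$\psi_X(\beta)=\psi(|\beta|)+O(\pi(\beta)). \tag{6}$$

Let $X^{(k)}$ be the $k$-th column of $X$. Expand $p(Xb)$ to first order around $Xb-b_kX^{(k)}$, which is independent of $X^{(k)}$ given $b$. Using $\operatorname{tr}\nabla p=1-\|p\|^2$ and Lindeberg's argument again, we obtain

$$K\,E[p(Xb)'X^{(k)}\mid b]=b_k\big(a(|b|)+O(\pi(b))\big)+O(b_k^2/\sqrt K).$$

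The coordinates of $b$ have bounded moments, and $|b|-s_*\to0$ in probability. It follows that

$$\ell(\beta)=a_*\langle\beta,b\rangle-\psi_X(\beta)+|\beta|\,o_P(1), \tag{7}$$

uniformly in $\beta$.

*Step 3: lower bound at $\theta^\circ$.* At $\theta^\circ$ the points are $\beta_r=\kappa\tilde\beta_r$, with $\tilde\beta_r\sim N(\mu^*,V^\circ)$. Under this law, the set

$$\big\{\beta:\ \big||\beta|^2-s_R^2\big|\le K^{-1/4},\ \ \pi(\beta)\le K^{-1/4}\big\}$$

has probability tending to one. Apply Proposition 1(ii) with $z=b$ and $m^*=\mu^*$. With probability tending to one, some $\tilde\beta_r$ in this set satisfies $|\tilde\beta_r-b|^2\le\bar D+\delta$. For this point,

$$\langle\tilde\beta_r,b\rangle\ge\tfrac12\big(s_R^2+s_*^2-\bar D-\delta\big)-o_P(1)=s_R^2-\tfrac\delta2-o_P(1).$$

As $\delta$ is arbitrary, (5)–(7) give

$$Ef(\theta^\circ)\ge\Phi^*-o(1),\qquad \Phi^*=a_*s_R\hat s-\psi(\hat s)=\max_{s\ge0}\,[a_*s_Rs-\psi(s)]. \tag{8}$$

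*Step 4: removal of large coordinates.* Fix a deterministic sequence $\theta_K\in\Theta$. With probability tending to one, all the $|\beta_r|$ are at most $C$ and $\max_k|b_k|\le\ln K$. We work on this event.

For a given $r$, let $P$ be the projection that sets to zero the coordinates of $\beta_r$ exceeding $K^{1/4}$ in absolute value. There are at most $C\sqrt K$ of them, so $\langle\beta_r-P\beta_r,b\rangle=o(1)$. The columns of $X$ are independent and centred, so Jensen's inequality gives $\psi_X(\beta_r)\ge\psi_X(P\beta_r)$. Finally, $\pi(P\beta_r)\le CK^{-1/4}$. With $s=|P\beta_r|$, we deduce from (6) and (7) that

$$\ell(\beta_r)\le a_*\langle P\beta_r,b\rangle-\psi(s)+o_P(1),$$

uniformly in $r$. Put $\chi(s)=a_*/a(s)$, which lies in a fixed compact subinterval of $(0,\infty)$. Expanding the square shows that

$$a_*\langle P\beta_r,b\rangle-\psi(s)=\frac{a_*\chi(s)}2\Big(|b|^2-\Big|\frac{P\beta_r}{\chi(s)}-b\Big|^2\Big)+\frac{a(s)s^2}2-\psi(s). \tag{9}$$

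*Step 5: upper bound.* Define

$$\Delta(\chi)=|\mu/\chi-\mu^*|^2+|GG'/\chi^2-V^\circ|^2 .$$

Apply Proposition 1(i) to $(P\mu/\chi,PG/\chi)$, for every projection $P$ deleting at most $C\sqrt K$ coordinates and every $\chi$ in a fixed fine grid. There are $e^{o(K)}$ such cases, and each fails with exponentially small probability. By A.1 and A.5, $|P\mu-\mu|$ and $|PGG'P-GG'|$ tend to zero uniformly in $P$. Using Lipschitz continuity in $\chi$, we conclude that, with probability tending to one,

$$|P\beta_r/\chi-b|^2\ge\bar D+c\,\Delta(\chi)-\delta$$

simultaneously for all $r$, $P$ and $\chi$ in the interval. Substituting in (9) and using (5), we obtain

$$Ef(\theta_K)\le\max_{0\le s\le C}\big[\Phi(s)-c\,\Delta(\chi(s))\big]+o(1), \tag{10}$$

where

$$\Phi(s)=\frac{a_*^2s_R^2}{2a(s)}+\frac{a(s)s^2}2-\psi(s).$$

Since $\psi'(s)=s\,a(s)$,

$$\Phi'(s)=\frac{a'(s)}{2a(s)^2}\big(\psi'(s)^2-a_*^2s_R^2\big).$$

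Hence $\Phi$ has the unique maximiser $\hat s$, with $\Phi(\hat s)=\Phi^*$ and $\chi(\hat s)=\kappa$.

Suppose now that $\operatorname{dist}(\theta_K)$ is bounded away from zero, so that $\Delta(\kappa)$ is too. Pass to a subsequence along which $s_*$ and $s_R$ converge. Near $\hat s$, the penalty in (10) is bounded away from zero. Away from $\hat s$, so is $\Phi^*-\Phi(s)$. With (8), this gives $\limsup[Ef(\theta_K)-Ef(\theta^\circ)]<0$, and Lemma 1 proves the convergence.

The last assertion follows from $|\Sigma^*-\Sigma^\circ|\ge K^{-1}\operatorname{tr}(\Sigma^*-\Sigma^\circ)\ge\bar D\ge c$. □

**Corollary 1 (Collapse to the multinomial logit)**

*Suppose that A.1–A.3 and A.5 hold and that $\ln R=o(\min\{K,T\})$. Let the blocks of draws be i.i.d. across individuals and independent of the data, with standard normal marginals and arbitrary dependence within a block. Then $|\hat\Sigma|\to0$ in probability.*

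**Proof.** Assumption A.0 holds with $\Gamma=R$. By (1), $\operatorname{tr}\Sigma^\circ\le2B\ln R=o(K)$, and $\|\Sigma^\circ\|\le B$. Hence $|\Sigma^\circ|\to0$, and Theorem 2 applies. □

For example, take $T=K$, $I=K^3$, $\Sigma^*=\mathrm{Id}$ and $R=\lceil e^{\sqrt K}\rceil$. The number of draws exceeds every power of $I$, and yet the estimated taste variation vanishes.

Collecting more individuals does not help, since A.3 places no upper bound on $I$. The loss is due to the simulation. With normal attributes and $T\ge2$, the derivatives of the choice probabilities at zero attributes identify $E[b]$ and $E[bb']$. The exact estimator of $(\mu^*,\Sigma^*)$ is then consistent if $\Theta$ contains the true parameter and $I$ grows fast enough.

## 5 Assessment of the simulation error

Let $SP_i$ and $\hat\sigma_i^2$ be the sample mean and variance of the $R$ values $L_i(\mu+G\omega_{ir})$. Bastin, Cirillo and Toint [1] estimate the bias of $SLL^R$ by

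$$\hat B^R=-\frac1{2I}\sum_i\frac{\hat\sigma_i^2}{R\,SP_i^2},$$

and their accuracy estimate is a fixed multiple of $(-\hat B^R/I)^{1/2}$.

For very short panels, their confidence in Monte Carlo sampling is justified. At the true parameter, the expected relative variance of $L_i$ is at most $J^T-1$, whatever the value of $K$. In long panels, however, the estimator cannot report the error that we have found.

**Proposition 2**

*For all data, draws and parameters, $|\hat B^R|\le1/2$. Under the assumptions of Theorem 2, if $T/K\to\infty$ and $\theta^*$ is a true parameter, then for large $K$,*

$$E\,LL(\theta^*)-\sup_{\theta\in\Theta}E\,SLL^R(\theta)\ge cT .$$

**Proof.** The sample variance of $R$ non-negative numbers is at most $R$ times their squared mean. This gives the first claim.

For the second, consider $R'=\lceil Re^K\rceil$ independent draws, and let $\theta'$ be the corresponding limit point. The information inequality and Jensen's inequality give

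$$E\,LL(\theta^*)\ge E\,LL(\theta')\ge E\,SLL^{R'}(\theta').$$

By (8), the right-hand side is at least $T(\Phi^*(R')-o(1))$. By (10), $\sup_\Theta E\,SLL^R\le T(\Phi^*(R)+o(1))$.

Along the water-filling curve, $d\bar D/d\ln R=-2D/K\le-2\bar D/K$. Hence $s_{R'}^2-s_R^2\ge(1-e^{-2})\bar D\ge c$. The quantity $\Phi^*$ is continuous in $(s_*,s_R)$ and strictly increasing in $s_R$, and these arguments range over a compact set on which $s_*\ge c$. Therefore $\Phi^*(R')-\Phi^*(R)\ge c$. □

In the regime of Theorem 1, the limit formula provides a replacement diagnostic. We treat $\mathcal F$ as known.

**Proposition 3 (Recovering the water level)**

*Suppose that the assumptions of Theorem 1 hold and that $\ln R\ge K/B$. Let $\hat w$ be the smallest non-negative number such that*

$$\frac12\ln\det\Big(\mathrm{Id}+\frac{\mathcal F^{1/2}\hat\Sigma\mathcal F^{1/2}}{1+\hat w}\Big)\le\ln R .$$

*Then $\hat w-w=o_P(T\tau^2/K)$, and*

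$$\big|\hat\Sigma+\hat w\mathcal F^{-1}-\mathcal F^{-1/2}\big(w+(\Lambda-w)_+\big)\mathcal F^{-1/2}\big|=o_P(\tau^2).$$

*In particular, if every $\lambda_k$ is at least $w$, then $|\hat\Sigma+\hat w\mathcal F^{-1}-\Sigma^*|=o_P(\tau^2)$, even below the threshold $M^*$.*

**Proof.** We use the coordinates of the proof of Theorem 1. Let $\hat V=\hat\Sigma/\tau^2$ and

$$F(A,u)=\frac1{2K}\ln\det(\mathrm{Id}+A/u).$$

Then $\nu(1+\hat w)$ is the smallest $u\ge\nu$ such that $F(\hat V,u)\le\ln R/K$. We have

$$F(V^\circ,D)=\frac{M(D)}K,\qquad|F(\hat V,u)-F(V^\circ,u)|\le\frac{|\hat V-V^\circ|}{2u}.$$

Moreover $M(D)=\min\{\ln R,M^*\}\ge cK$, so that $\operatorname{tr}V^\circ\ge2DM(D)\ge cK$. Hence $\partial_uF(V^\circ,u)\le-c$ on $[D/2,D+1]$.

Fix a small $\delta>0$. By Theorem 1, $F(\hat V,D+\delta)<\ln R/K$ with probability tending to one. If $D-\delta>\nu$, then $M(D)=\ln R$, and likewise $F(\hat V,D-\delta)>\ln R/K$. Thus $\nu(\hat w-w)\to0$ in probability, and the remaining claims follow from Theorem 1. □

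In this regime, an adaptive algorithm can therefore compare $\ln R$ with $\frac12\ln\det(\mathrm{Id}+\mathcal F\hat\Sigma)$. If the second quantity exceeds the first by a fixed fraction, the fit has been truncated, and $\hat w$ estimates by how much.

As an illustration of Theorem 2, equal variances $\Sigma^*=\sigma^2\mathrm{Id}$ give

$$\Sigma^\circ=\kappa^2\sigma^2\big(1-R^{-2/K}\big)\mathrm{Id}.$$

For $R=1000$, the factor in brackets is about $0.75$, $0.50$ and $0.24$ when $K$ is $10$, $20$ and $50$. These figures are evaluations of the limit formula. We have not measured its accuracy at finite $K$.

## 6 Conclusion

In the two high-dimensional regimes studied here, a shortage of draws has a precise effect on the mixed logit estimator. It subtracts a computable level from the spectrum of the taste variation and erases what lies below. With strong taste variation it also attenuates all coefficients. Latin hypercube and scrambled Halton draws leave these limits unchanged, and the usual bias estimate is too small to reveal the loss. A fit close to the multinomial logit is therefore not, by itself, evidence that tastes are homogeneous.

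Several questions remain. Our norms average over directions, so we make no claim about a single coefficient. We have not obtained the limit for strong taste variation when $\ln R$, $K$ and $T$ are all of the same order, nor for non-normal mixing distributions. Finally, our results concern draws generated independently of the choices. Methods that adapt the draws to each individual's data are not subject to them, and the size of the loss found here is a reason to combine such methods with the adaptive strategy of [1].
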